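# Necessary and sufficient conditions for asymptotic normality of weighted integrals of quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an empirical weighted integral of quantiles, that is, an $L$-statistic, is asymptotically normal. We assume no smoothness of the population distribution and no continuity or regular variation of the weight. For non-negative and many signed weights that obey a doubling condition at the endpoints, normality under some centering and norming holds if and only if the extreme order statistics are negligible and either the asymptotic variance is infinite or the weight and the quantile function have no common jump. For every monotone weight, and hence for every spectral risk measure, we characterize normality around the true value. For every distortion function, we characterize root-$n$ asymptotic linearity. Examples show that a normal limit can exist when linearization fails, and that finite variance without common jumps does not give normality around the true value.

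## 1 Introduction

Many measures of risk and inequality are weighted integrals
$$L=\int_0^1Q(u)w(u)\,du$$
of the quantile function $Q=F^{-1}$. Among them are the tail-value-at-risk, trimmed means, the Gini mean difference and spectral risk measures. Under simple random sampling (SRS), the empirical counterpart of $L$ is
$$T_n=\sum_{i=1}^n\Big(K\big(\tfrac in\big)-K\big(\tfrac{i-1}n\big)\Big)X_{i:n},\qquad K(t)=\int_0^tw(u)\,du. \tag{1.1}$$
We call $T_n$ *asymptotically normal* if $(T_n-a_n)/b_n\stackrel d\to\mathcal N(0,1)$ for some constants $a_n$ and $b_n>0$. When $w\equiv1$, the classical theory of domains of attraction says exactly when this happens. We ask the same question for general $w$.

Sufficient conditions have been given by Chernoff et al. (1967), Shorack (1972), Stigler (1974), Boos (1979), Li et al. (2001) and Kaji (2019), among many others. Exact conditions are rarer. Stigler (1973) found the role of continuity of $Q$ for trimmed means, and Csörgő et al. (1988) developed a quantile approach to domains of attraction of sums. Beare and Kaji (2026) give exact conditions for root-$n$ convergence of the unweighted integrated quantile process in several norms.

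The closest result is that of Mason and Shorack (1992). For weights that vary regularly at the endpoints and meet further regularity requirements, they prove that $T_n$ is asymptotically normal precisely when its influence function is in the domain of attraction of the normal law.

Our starting point is the work of Gribkova et al. (2025). For an integral of $Q$ over a layer of probabilities, they write the estimation error as a linear term plus remainders of known sign, given by the Vervaat process. They then reduce piecewise monotone weights to layers, aiming to avoid both smoothness conditions on $w$ and superfluous moment conditions on $F$, but they do not state a limit theorem for such weights. Their results suggest a natural guess: the asymptotic variance should be finite, and $Q$ should be continuous where $w$ jumps.

For normality around $L$, this guess is neither necessary (Example 3.1) nor sufficient (Example 4.2). The reason is that Vervaat remainders can accumulate over the scales $t\approx2^{-j}$. They may add up to a bias, or they may obey a central limit theorem of their own. The exact conditions below account for both effects.

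## 2 An overview

Section 3 treats arbitrary centering and norming. Section 4 treats centering at $L$ for all monotone weights. Section 5 treats asymptotic linearity when $K$ need not have a density. Section 6 concludes, and the proofs of the theorems are in Appendix A.

We write $X_i=Q(U_i)$, where $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$, and we denote the empirical cdf of $U_1,\dots,U_n$ by $G_n$. Let $\mu$ be the measure on $(0,1)$ with $\mu([a,b))=Q(b)-Q(a)$. For a signed Radon measure $\lambda$ on $(0,1)$, put
$$\varphi_\lambda(u)=\int\big(\mathbf 1\{t<u\}-\mathbf 1\{t<\tfrac12\}\big)\lambda(dt),\qquad \|\lambda\|^2=\operatorname{Var}\varphi_\lambda(U).$$
Then $\|\lambda\|^2=\iint(s\wedge t-st)\lambda(ds)\lambda(dt)$ whenever $\lambda\ge0$ or the integral converges absolutely. Since $Q=Q(\frac12)+\varphi_\mu$, we have
$$T_n=K(1)Q(\tfrac12)+\int\Big(K(1)\mathbf 1\{t\ge\tfrac12\}-K(G_n(t))\Big)\mu(dt). \tag{2.1}$$
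Throughout,
$$r(t)=\sqrt{t(1-t)},\qquad h_n(t)=r(t)/\sqrt n,\qquad A_n=[1/n,1-1/n).$$
Note that $t\pm h_n(t)\in[0,1]$ for $t\in A_n$.

A *weight* is an integrable function $w$ with finite one-sided limits at every point of $(0,1)$. We normalize it by $w(t)=(w(t+)+w(t-))/2$, which does not change $T_n$. Put
$$\varphi=\varphi_{w\mu},\qquad \sigma=\|w\mu\|\in[0,\infty],\qquad \sigma_n=\|\mathbf 1_{A_n}w\mu\|.$$
Up to an additive constant, $\varphi(U)$ is the influence function, and $\sigma^2$ is the classical asymptotic variance. Our weights have constant sign near each endpoint, so $\sigma_n\to\sigma$. In Sections 3 and 4 we assume that $\sigma>0$.

For integers $M\ge2$, we measure the effect of the extreme order statistics by $e_n(M)=e_n^-(M)+e_n^+(M)$, where
$$e_n^-(M)=\big|K(\tfrac Mn)\big|\,\mu\big([\tfrac1{Mn},\tfrac Mn)\big),\qquad e_n^+(M)=\big|K(1)-K(1-\tfrac Mn)\big|\,\mu\big([1-\tfrac Mn,1-\tfrac1{Mn})\big).$$
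The extremes are *negligible* if

**(E)** $\sqrt n\,e_n(M)=o(\sigma_n)$ for every $M$.

Finally, let $\hat G_n(t)$ be the point of $[t-r^2(t)/2,\ t+r^2(t)/2]$ nearest to $G_n(t)$. For $A\subset A_n$ define
$$Y_n(A)=\sqrt n\int_A\big(K(\hat G_n)-\mathbb EK(\hat G_n)\big)d\mu,\qquad s_n^2=\operatorname{Var}Y_n(A_n),$$
$$\ell_n=K(1)Q(\tfrac12)+\int_{A_n}\Big(K(1)\mathbf 1\{t\ge\tfrac12\}-\mathbb EK(\hat G_n(t))\Big)\mu(dt).$$

## 3 Doubling weights

We use two conditions on the weight.

**(D)** There are $\delta>0$ and $C<\infty$ such that $w$ does not change sign on $(0,\delta)$, and $|w(s)|\le C|w(t)|$ whenever $s,t\in(0,\delta)$ and $1/2\le s/t\le2$. The same holds for $w(1-\cdot)$.

**(S)** Either $w\ge0$, or all jumps of $w$ have the same sign.

**Theorem 3.1.** *Let $w$ satisfy (D) and (S), and let $F$ be any cdf with $\sigma>0$. Then $T_n$ is asymptotically normal if and only if (E) holds and*

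**(J)** *either $\sigma=\infty$, or $w$ and $Q$ have no common point of discontinuity.*

*In that case $\sqrt n(T_n-\ell_n)/s_n\stackrel d\to\mathcal N(0,1)$. The ratio $s_n/\sigma_n$ is eventually bounded away from $0$ and $\infty$, and it tends to $1$ if $\sigma<\infty$.*

The proof is in Appendix A.3.

**Note 3.1.** Condition (D) permits weights that vanish near an endpoint, weights that vary regularly there with any index, and weights with infinitely many jumps and oscillations. The five statistical and financial weights listed by Gribkova et al. (2025, Section 9) all satisfy (D) and (S). Condition (S) is used only for the necessity of (J).

**Corollary 3.1 (domain of attraction).** *Let $w\ge0$ satisfy (D), and let $\sigma>0$. Suppose that $K(t)\le Ctw(t)$ and $K(1)-K(1-t)\le Ctw(1-t)$ for small $t$. Then $T_n$ is asymptotically normal if and only if $\varphi(U)$ is in the domain of attraction of the normal law and (J) holds.*

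*Proof.* The function $\varphi$ is a quantile function. The pairs $(w,Q)$ and $(1,\varphi)$ have the same $\sigma_n$ and, for each $M$, comparable $e_n(M)$. Apply Theorem 3.1 to both pairs. ∎

Thus the criterion of Mason and Shorack (1992) survives, once (J) is added. The approximation of $T_n$ by an average of influence functions does not survive.

**Example 3.1 (SRS; normality holds, linearization fails).** Let $w(u)=2^{\lfloor\log_2(u\wedge(1-u))\rfloor}$ away from its jumps. This weight is bounded and unimodal. Let $F$ be the symmetric cdf for which $\mu$ has mass $t_k^{-3/2}$ at each of $t_k=2^{-k^2}$ and $1-t_k$, $k\ge2$, and no other mass. Then $L=0$.

Let $N_n\to\infty$ count the atoms of $\mu$ in $A_n$. We have $\sigma_n^2\sim9N_n/16$ and $\sqrt n\,e_n(M)=O(1)$, so Theorem 3.1 applies. Up to a constant, the atom $t_k$ contributes $\sqrt{1-t_k}\,(3Z+|Z|)/4$ to $Y_n(A_n)$, where $Z=(\hat G_n(t_k)-t_k)/h_n(t_k)$. This variable has a bounded fourth moment and tends in law to $\mathcal N(0,1)$ when $nt_k\to\infty$. The covariances between atoms sum to $O(1)$ by Lemma A.2(a). Hence $s_n^2\sim(10-2/\pi)N_n/16$. Since $T_n$ is symmetric,
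$$\frac{\sqrt n\,(T_n-L)}{\sigma_n}\stackrel d\to\mathcal N\Big(0,\ \frac{10-2/\pi}9\Big).$$
The limit is normal although every jump of $Q$ is a jump of $w$. Its variance exceeds the value $1$ given by the linear term.

## 4 Monotone weights

For estimation, the centering of interest is $L$. With this centering and a monotone weight, no endpoint condition is needed. Put
$$\omega_n=\int_{A_n}\big|K(t+h_n(t))-2K(t)+K(t-h_n(t))\big|\,\mu(dt).$$
This second difference, with the variable step of Ditzian and Totik (1987), measures the accumulated Vervaat remainder.

**Theorem 4.1.** *Let $w$ be any monotone weight, and let $F$ be any cdf with $\int_0^1|Qw|\,du<\infty$ and $\sigma>0$. There are $b_n>0$ such that $(T_n-L)/b_n\stackrel d\to\mathcal N(0,1)$ if and only if (E) holds and*
$$\sqrt n\,\omega_n=o(\sigma_n). \tag{4.1}$$
*In that case $b_n\sim\sigma_n/\sqrt n$ and, with $\varphi_n=\varphi_{\mathbf 1_{A_n}w\mu}$,*
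$$T_n-L=\frac1n\sum_{i=1}^n\big(\varphi_n(U_i)-\mathbb E\varphi_n(U)\big)+o_{\mathbb P}(b_n). \tag{4.2}$$

The proof is in Appendix A.4.

**Example 4.1 (SRS; the upper-layer integral).** For $w(u)=\mathbf 1\{u>p\}$ we have $\sqrt n\,\omega_n\to r(p)\mu(\{p\})$. Hence normality around $L$ holds exactly when $(X-Q(p))^+$ is in the domain of attraction of the normal law and either $Q$ is continuous at $p$ or $\mathbb E(X^+)^2=\infty$.

**Example 4.2 (SRS; finite variance is not enough).** Let $w(1-t)=2^{k/4}$ for $2^{-k}<t<2^{1-k}$, $k\ge1$. Up to a constant factor, $L$ is a spectral risk measure. Let $\mu$ have mass $2^{k/4}/k$ at $1-2^{-k}-2^{-2^k}$ for $k\ge2$, and no other mass.

By (A.1) below, $\sigma^2\le C\sum k^{-2}<\infty$. Also $\sqrt n\,e_n(M)=O(1/\log n)$, and there are no common jumps. Thus $\sqrt n(T_n-\ell_n)\stackrel d\to\mathcal N(0,\sigma^2)$ by Theorem 3.1. However, every $k$ with $2\log_2n\le2^k\le n$ contributes at least $c/k$ to $\sqrt n\,\omega_n$, which therefore diverges. No norming makes $T_n-L$ asymptotically standard normal.

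## 5 Arbitrary distortions

Now let $K$ be any non-decreasing function on $[0,1]$ with $K(0)=0$, and define $T_n$ by the sum in (1.1). The function $K$ may have jumps and a singular part. In place of $w$ we use the secant slopes
$$w_n^\pm(t)=\pm\frac{K(t\pm h_n(t))-K(t)}{h_n(t)},\qquad t\in A_n.$$
Put $\nu_n^\pm=\mathbf 1_{A_n}w_n^\pm\mu$ and $\psi_n^\pm=\varphi_{\nu_n^\pm}-\mathbb E\varphi_{\nu_n^\pm}(U)$.

**Theorem 5.1.** *For every such $K$ and every cdf $F$, the following statements are equivalent.*

1. *There are constants $a_n$ and a mean-zero function $\psi\in L^2(0,1)$ such that*
$$\sqrt n(T_n-a_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(U_i)+o_{\mathbb P}(1). \tag{5.1}$$
2. *$\sqrt n\,e_n(M)\to0$ for every $M$, and $\psi_n^+$ and $\psi_n^-$ converge in $L^2(0,1)$ to a common limit.*

*When they hold, the common limit is $\psi$.*

The proof is in Appendix A.5.

**Example 5.1 (SRS; one quantile).** For $K(u)=\mathbf 1\{u\ge p\}$ with $0<p<1$, statement 2 says that $Q$ has a finite derivative at $p$. This is therefore the exact condition for the weak Bahadur representation studied by Ghosh (1971).

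## 6 Conclusion

We have found exact conditions for asymptotic normality with doubling weights, for normality around the true value with all monotone weights, and for root-$n$ linearity with all distortions. The results concern SRS. We have not characterized normality under arbitrary centering when (D) fails, and we do not know whether (S) can be dropped.

## A Technicalities

The letters $c,C$ denote positive constants that do not depend on $n$, and $\asymp$ denotes comparability up to such constants. In all three theorems, $K$ is monotone near each endpoint. Arguments given at $0$ apply at $1$ by reflection.

Split $(0,1)$ into the blocks $I_j=\{t:2^j\le t/(1-t)<2^{j+1}\}$, $j\in\mathbb Z$. For $\lambda\ge0$,
$$\|\lambda\|^2\asymp\int_0^1\varphi_\lambda^2\,du\asymp\sum_j2^{-|j|}\lambda(I_j)^2. \tag{A.1}$$
The lower bounds hold because $s\wedge t-st\ge c2^{-|j|}$ on $I_j^2$. The upper bounds follow from Young's convolution inequality, because $I_k$ has length at most $C2^{-|k|}$ and $|\varphi_\lambda|\le\sum_{|j|\le|k|}\lambda(I_j)$ on $I_k$.

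We write $B_n(t)=\sqrt n(G_n(t)-t)$. The letter $B$ denotes a Brownian bridge, and $G_n'$ is an independent copy of $G_n$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $t\in A_n$ and $x>0$.*

(a) *Each of the events $\{G_n(t)\ge t+h_n(t)\}$ and $\{G_n(t)\le t-h_n(t)\}$ has probability at least $c$.*

(b) *The probability that $\hat G_n\ne G_n$ somewhere on $[x/n,1-x/n]$ is at most $Ce^{-cx}$.*

(c) *Let $n_k=\lceil2^{-k}n\rceil$, and let $\kappa=\kappa(t)$ be the least $k\ge0$ with $|\hat G_n(t)-t|\le h_{n_k}(t)$. Then $t\in A_{n_\kappa}$ and $\mathbb P(\kappa=k)\le C4^{-k}$.*

*Proof.* (a) When $nr^2(t)$ is large, use the Berry–Esseen theorem. Otherwise we may assume by symmetry that $t\le1/2$ and $1\le nt\le C$. Each possible value of $nG_n(t)$ in a bounded range then has probability bounded below.

(b) We may take $x\ge1$. Use Chernoff's bound $\mathbb P(|G_n(s)-s|>s/9)\le2e^{-cns}$ on a geometric grid of ratio $9/8$ starting at $x/n$. Outside these events, monotonicity gives $|G_n(s)-s|\le s/4$ on $[x/n,1/2]$.

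(c) If $\kappa=k\ge1$, then $h_{n_{k-1}}(t)<r^2(t)/2$. Hence $n_k>2/r^2(t)$, and so $t\in A_{n_k}$. Also $|G_n(t)-t|>2^{k/2-1}h_n(t)$, while $\mathbb E(G_n(t)-t)^4\le5h_n^4(t)$. ∎

**Lemma A.2.** (a) *For $s<t$, the maximal correlation between $(G_n(u))_{u\le s}$ and $(G_n(u))_{u\ge t}$ is at most $\sqrt{s(1-t)/(t(1-s))}$. In particular, it is at most $2^{-k/2}$ across a gap of $k$ blocks.*

(b) *For bounded measurable $f$ and $A\subset A_n$, the variance of $\sqrt n\int_Af(t,G_n(t))\,d\mu$ is at least $\|\mathbf 1_A\tilde w\mu\|^2$, where*
$$\tilde w(t)=\frac{\mathbb E\big[\big(f(t,G_n(t))-f(t,G_n'(t))\big)\big(G_n(t)-G_n'(t)\big)\big]}{2h_n^2(t)}.$$

*Proof.* (a) By the Markov property, it suffices to consider $G_n(s)$ and $G_n(t)$. The maximal correlation between the two coordinate vectors of $n$ iid pairs equals that of one pair (Witsenhausen, 1975). Apply this to $(\mathbf 1\{U_i\le s\},\mathbf 1\{U_i\le t\})$.

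(b) We have $\mathbb E[f(t,G_n(t))\mid U_i]=\text{const}+\mathbf 1\{U_i\le t\}\tilde w(t)/n$. The bound is thus the variance of the Hájek projection. ∎

**Lemma A.3.** *Let $\mathcal E_{n,M}$ be the event that all $U_i$ lie in $[\frac1{Mn},1-\frac1{Mn}]$ and that $\hat G_n=G_n$ on $[\frac M{2n},1-\frac M{2n}]$. Its probability is at least $1-C/M$. On this event, for large $n$,*
$$\big|T_n-\ell_n+Y_n(A_n)/\sqrt n\big|\le e_n(M).$$

*Proof.* The probability bound follows from Lemma A.1(b). On the event, $G_n$ vanishes below $1/(Mn)$, and both $G_n$ and $\hat G_n$ lie in $[0,M/n]$ below $M/(2n)$. So the lower end of (2.1) produces an error of at most $e_n^-(M)$, and likewise the upper end produces at most $e_n^+(M)$. ∎

**Lemma A.4.** *Let $Z_n$ be $T_n$, or $\int_{(0,x_n/n)}K(G_n)\,d\mu$ with $x_n\to\infty$ and $x_n<n$. Redraw, independently and uniformly on $(0,2M/n)$, those $U_i$ that fall in this interval. Let $Z_n^*\stackrel d=Z_n$ be the resulting statistic. For each integer $k\ge1$,*
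$$\liminf_n\mathbb P\Big(|Z_n-Z_n^*|\ge\big|K(\tfrac kn)\big|\,\mu\big([\tfrac1{Mn},\tfrac Mn)\big)\Big)\ge\frac{e^{-2M}}{(2M)^kk!}.$$
*In particular, $Z_n-Z_n^*=O_{\mathbb P}(b_n)$ implies $e_n^-(M)=O(b_n)$, and the same holds with $o$ in place of $O$, along any subsequence.*

*Proof.* The right-hand side is the limiting probability that the interval contains exactly $k$ points, that all old points are below $1/(Mn)$, and that all new points are above $M/n$. On this event the integrand of $Z_n-Z_n^*$ has constant sign, and its absolute value on $[1/(Mn),M/n)$ is $|K(k/n)|$. ∎

### A.2 Lemmas for doubling weights

Assume (D) and $\sigma>0$. Let $W_j$ be the supremum of $|w|$ over $I_{j-1}\cup I_j\cup I_{j+1}$. This union contains $\hat G_n(t)$ whenever $t\in I_j$. For large $|j|$, we have $|w|\asymp W_j$ throughout the union. Put
$$v(A)^2=\sum_j2^{-|j|}W_j^2\,\mu(A\cap I_j)^2.$$

**Lemma A.5.** *Let $A\subset A_n$. The following hold with constants that do not depend on $A$.*

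(a) *$\mathbb EY_n(A)^4\le Cv(A)^4$.*

(b) *If $w\ge0$ on $(0,\delta)$ and $A\subset(0,\delta/2)$, then $\mathbb P(Y_n(A)\le-y)\le\exp(-cy^2/v(A)^2)$ for $y>0$.*

(c) *For large $n$ we have $\sigma_n\asymp v(A_n)$. If $\sigma=\infty$, then also $s_n\asymp\sigma_n$.*

*Proof.* Let $\lambda=\sum_jW_j\mathbf 1_{A\cap I_j}\mu$ and $f=|\varphi_\lambda|$. By (A.1), $\int f^2\le Cv(A)^2$. By the Cauchy–Schwarz inequality, $f\le C\sqrt n\,v(A)$.

Moving $U_i$ from $1/2$ to $u$ changes $Y_n(A)$ by at most $f(u)/\sqrt n$. So the Doob martingale differences of $Y_n(A)$ have the form $\Delta_i=(g_i(U_i)-\int g_i)/\sqrt n$, where $g_i$ depends on $U_1,\dots,U_{i-1}$ and $|g_i|\le f$. Burkholder's inequality gives
$$\mathbb EY_n(A)^4\le C\,\mathbb E\Big(\sum_i\Delta_i^2\Big)^2\le C\Big(\int f^2\Big)^2+\frac Cn\int f^4,$$
which proves (a).

In case (b), $0\le g_i\le f$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional expectation of $e^{-\theta\Delta_i}$ is at most $\exp(\theta^2\int f^2/(2n))$ for $\theta\ge0$. Chernoff's method gives (b).

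For (c), let $\tilde w$ be either $w$ or the function that Lemma A.2(b) associates with $K(\hat G_n)$. Then $|\tilde w|\le W_j$ on $I_j\cap A_n$. For large $|j|$, the function $\tilde w$ has the sign of $w$ there and $|\tilde w|\ge cW_j$. In the second case this follows from Lemma A.1(a) and the bound $h_n\le\sqrt2\,r^2$ on $A_n$.

By Lemma A.2(a) with $n=1$, the parts of $\varphi_{\mathbf 1_{A_n}\tilde w\mu}(U)$ that come from the two tails have correlation at most $1/3$ in absolute value. The central part is bounded. So (A.1) gives
$$c\,v(A_n)-C\le\|\mathbf 1_{A_n}\tilde w\mu\|\le Cv(A_n).$$
Together with (a) and $\sigma_n\to\sigma>0$, this proves (c). ∎

**Lemma A.6.** *If $\sigma=\infty$ and (E) holds, then $Y_n(A_n)/s_n\stackrel d\to\mathcal N(0,1)$.*

*Proof.* Suppose that $I_j$ meets $A_n$ and $|j|$ is large. Put $m=2^{|j|-1}\le n$. By (D), $|K(t)|\ge ct|w(t)|$ near $0$, and similarly near $1$. Hence $v(I_j)\le C\sqrt m\,e_m(8)=o(\sigma_m)$ as $|j|\to\infty$. Since $\sigma_m\le C\sigma_n$ and $\sigma_n\to\infty$, there are $\varepsilon_n\to0$ with $\max_jv(I_j\cap A_n)\le\varepsilon_n\sigma_n$.

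We use Bernstein's blocking method. Choose integers $k_n\to\infty$ with $k_n\varepsilon_n\to0$. Scan the sets $I_j\cap A_n$ from left to right. Close a group as soon as its $v^2$ reaches $\sigma_n^2/k_n$, skip the next $k_n$ blocks, and repeat. This gives at most $Ck_n$ groups, each with $v^2\le2\sigma_n^2/k_n$. The skipped blocks have total $v^2\le Ck_n^2\varepsilon_n^2\sigma_n^2$, so their contribution is $o(\sigma_n)$ in $L^2$.

Divide the group contributions by $s_n$. By Lemma A.2(a), replacing them with independent copies changes the characteristic function and the variance of their sum by $O(k_n2^{-k_n/2})$. By Lemma A.5, their fourth moments sum to $O(1/k_n)$. Lyapunov's theorem finishes the proof. ∎

**Lemma A.7.** *Let $\sigma<\infty$. Put $\nu=w\mu$ and $\eta=\frac12(w(\cdot+)-w(\cdot-))\mu$. Then $Y_n(A_n)$ converges in distribution, with its variance, to*
$$\Psi=\int B\,d\nu+\int\big(|B|-\mathbb E|B|\big)d\eta,$$
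*where the integrals are $L^2$ limits over compact subintervals. Moreover, $\operatorname{Var}\Psi\ge\sigma^2$. Under (S), $\Psi$ is normal if and only if $\eta=0$.*

*Proof.* If $z_n\to z$, then
$$\sqrt n\big(K(t+z_n/\sqrt n)-K(t)\big)\to w(t)z+\tfrac12\big(w(t+)-w(t-)\big)|z|.$$
Donsker's theorem and dominated convergence give convergence on each compact subinterval. The means converge because the second moments are bounded. Since $v((0,1))<\infty$, Lemma A.5(a) makes the remaining parts uniformly small in $L^4$. With Fatou's lemma, this gives the existence of $\Psi$ and the stated convergence.

The two terms of $\Psi$ are odd and even in $B$, so they are uncorrelated. Thus $\operatorname{Var}\Psi=\|\nu\|^2+V$, where $V$ is the variance of the second term. If $\eta=0$, then $\Psi$ is normal.

Suppose that $\eta\ne0$. We first show that $V<\|\eta\|^2$. With $x(t)=\frac12\log(t/(1-t))$, the correlation of $B(s)$ and $B(t)$ is $e^{-|x(s)-x(t)|}$. Let $c_k$ be the coefficients of $|z|$ in the orthonormal Hermite basis. Then $c_1=0$ and $\sum kc_k^2=1$. Let $\hat\eta(\xi)=\int e^{i\xi x(t)}r(t)\eta(dt)$, understood as a limit in $L^2(d\xi/(1+\xi^2))$. Since $e^{-k|x|}$ is the Fourier transform of $k/(\pi(k^2+\xi^2))$,
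$$V=\int|\hat\eta|^2\sum_{k\ge2}\frac{kc_k^2}{\pi(k^2+\xi^2)}\,d\xi<\int\frac{|\hat\eta|^2}{\pi(1+\xi^2)}\,d\xi=\|\eta\|^2. \tag{A.2}$$

Now suppose also that $\Psi\sim\mathcal N(0,s^2)$. Let $g$ be Lipschitz with compact support in $(0,1)$, and let $\theta>0$. The Cameron–Martin formula and Jensen's inequality give
$$\frac{\theta^2s^2}2=\log\mathbb Ee^{\pm\theta\Psi}\ge\pm\theta\,\mathbb E\Psi(B+\theta g)-\frac{\theta^2}2\int g'^2.$$
Divide by $\theta^2$ and let $\theta\to\infty$. This yields
$$s^2\ge2\Big|\int g\,d\nu+\int|g|\,d\eta\Big|-\int g'^2.$$
If $\eta$ has constant sign, apply this bound to $g$ or $-g$. If $w\ge0$, then $\nu\pm\eta\ge0$, and we apply it to $\pm|g|$. In either case, $s^2\ge2\int g\,d(\nu\pm\eta)-\int g'^2$ for both signs.

We have $\int g\,d\lambda=-\int g'\varphi_\lambda$, and the derivatives $g'$ are dense among the mean-zero functions in $L^2(0,1)$. So the supremum over $g$ equals $\|\nu\pm\eta\|^2$. Averaging over the two signs gives $s^2\ge\|\nu\|^2+\|\eta\|^2$, which contradicts (A.2). ∎

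### A.3 Proof of Theorem 3.1

The measure $\eta$ vanishes exactly when $w$ and $Q$ have no common jump. Hence sufficiency and the last two sentences of the theorem follow from Lemmas A.3 and A.5–A.7.

For necessity, suppose that $(T_n-a_n)/b_n\stackrel d\to\mathcal N(0,1)$, and put $\beta_n=\sqrt n\,b_n$. The main task is to show that $e_n^-(M)=o(b_n)$. This is trivial if $w$ vanishes near $0$. After a change of sign, we may therefore assume that $w>0$ near $0$.

Separating the extremes from the rest of the sample follows Csörgő et al. (1988) and Mason and Shorack (1992). Steps 3–5 take the place of regular variation.

*Step 1: the size of $b_n$.* We claim that, for some $M_0$ and all large $n$,
$$e_n(M)=O(b_n)\ \text{for all }M,\qquad v(A_n)\le C\beta_n,\qquad \beta_n\le C\big(\sigma_n+\sqrt n\,e_n(M_0)\big). \tag{A.3}$$
The first bound is Lemma A.4.

If the second bound fails, then $\beta_n=o(\sigma_n)$ along a subsequence. By the first bound and Lemma A.3, $Y_n(A_n)/\sigma_n$ then differs from a constant by $o_{\mathbb P}(1)$. This is impossible, because by Lemmas A.5 and A.7 its variance is bounded below and its fourth moment is bounded.

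For the third bound, use Lemma A.3 and Chebyshev's inequality. With probability at least $1/2$, $T_n$ lies in a fixed interval of length $C(\sigma_n/\sqrt n+e_n(M_0))$.

From (A.3) we also get $b_{\lfloor n/2\rfloor}\le Cb_n$, since $e_{\lfloor n/2\rfloor}(M_0)\le e_n(3M_0)$.

*Step 2: the extreme part has normal limits.* Take any subsequence. Pass to a further one along which $v([1/n,x/n))^2/\beta_n^2$ converges, say to $\Gamma(x)$, for every integer $x$. By (A.3), $\Gamma(x)$ increases to a finite limit $\Gamma(\infty)$. Choose $x_n\to\infty$ so slowly that $x_n^2=o(n)$ and $v([1/n,x_n^2/n))^2/\beta_n^2\to\Gamma(\infty)$. Since $v^2$ is superadditive on disjoint sets,
$$\lim_{x\to\infty}\limsup_n\,v\big([x/n,x_n^2/n)\big)/\beta_n=0. \tag{A.4}$$
Define
$$Z_n=\int_{(0,x_n/n)}K(G_n)\,d\mu-\int_{[1/n,x_n/n)}\mathbb EK(\hat G_n)\,d\mu.$$
On $\mathcal E_{n,M}$, it differs from $Y_n([1/n,x_n/n))/\sqrt n$ by at most $e_n(M)$. Hence $Z_n=O_{\mathbb P}(b_n)$.

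The part of (2.1) over $[x_n/n,x_n^2/n)$ is a constant plus $o_{\mathbb P}(b_n)$, by (A.4) and Lemmas A.1(b) and A.5(a). The part over $[x_n^2/n,1)$ is therefore tight after centering and division by $b_n$. By Lemma A.2(a), it is asymptotically independent of $Z_n$.

By Cramér's theorem, independent summands of a normal variable are normal. So along a further subsequence, $Z_n/b_n\stackrel d\to Z$, where $Z$ is normal or constant. If $Z$ is constant, then Lemma A.4 gives $e_n^-(M)=o(b_n)$ along this subsequence for every $M$.

*Step 3: the minimum cannot dominate the extreme part.* Call a subsequence *flat* if $w(1/n)=o(nK(1/n))$ along it. We show that $e_n^-(M)=o(b_n)$ along every flat subsequence.

Otherwise, there is a flat subsequence with $e_n^-(M)\ge cb_n$. Apply Step 2 to it. The limit $Z$ is not constant. By (D) and flatness, $K(x/n)/K(1/n)\to1$ for every $x\ge1$. Thus, for each fixed $M'$, on $\mathcal E_{n,M'}$ we have
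$$\int_{(0,M'/(2n))}K(G_n)\,d\mu=K(\tfrac1n)\Big(Q(\tfrac{M'}{2n})-X_{1:n}\Big)+o(b_n).$$
On the same event, the rest of $Z_n$ is a constant plus $Y_n([M'/(2n),x_n/n))/\sqrt n$. Let $M'\to\infty$ and use (A.4). It follows that $Z_n+K(1/n)X_{1:n}$ differs from its median by $o_{\mathbb P}(b_n)$. So $X_{1:n}$ is asymptotically normal along the subsequence.

The sequence $n'=\lfloor n/2\rfloor$ is also flat, and $e_{n'}^-(3M)\ge e_n^-(M)\ge cb_{n'}$. Hence $X_{1:n'}$ is asymptotically normal along a further subsequence. But
$$\mathbb P(X_{1:n'}>y)=\mathbb P(X_{1:n}>y)^{n'/n}.$$
As in classical extreme-value theory, convergence of types would then make $(1-\Phi)^{1/2}$ a normal survival function, where $\Phi$ is the standard normal cdf. This is false: its right tail requires variance $2$ and its left tail requires variance $1$.

*Step 4: a uniform bound.* For every $M$ and $\varepsilon>0$, there is $C_{M,\varepsilon}$ such that, for all large $n$,
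$$\sqrt n\,e_n^-(M)\le\varepsilon\beta_n+C_{M,\varepsilon}\,v\big([\tfrac1{Mn},\tfrac Mn)\big). \tag{A.5}$$
Otherwise, along some subsequence, $e_n^-(M)>\varepsilon b_n$ and $v([\frac1{Mn},\frac Mn))/(\sqrt n\,e_n^-(M))\to0$. By (D), this ratio is at least $c_Mw(1/n)/(nK(1/n))$. The subsequence would be flat, contrary to Step 3.

Insert (A.5) and its reflection into the last bound of (A.3), with $\varepsilon$ small. This gives $\beta_m\le Cv(A_{M_0m})$ for large $m$. Therefore
$$\beta_m\le C\beta_n\quad\text{whenever $m$ is large and }M_0m\le n. \tag{A.6}$$

*Step 5: the limit $Z$ is constant.* Work along any subsequence produced by Step 2, and fix $\varepsilon>0$. We claim that there is an integer $x_0$ such that, for large $n$,
$$v\big([\tfrac{x_0}n,\tfrac{x_n}n)\big)\le\varepsilon\beta_n,\qquad K(\tfrac{3x}n)\,\mu\big([\tfrac xn,\tfrac{2x}n)\big)\le\varepsilon\sqrt x\,b_n\quad(x_0\le x\le x_n). \tag{A.7}$$
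The first bound follows from (A.4). For the second, take $x_0\ge M_0$ and put $m=\lfloor n/x\rfloor$, which tends to infinity uniformly in $x\le x_n$. The left-hand side is at most $e_m^-(4)$. By (A.5) and (A.6), for any $\varepsilon'>0$ this is at most
$$\sqrt{2x/n}\,\Big(C\varepsilon'\beta_n+C_{4,\varepsilon'}\,v\big([\tfrac{x_0}{4n},\tfrac{x_n^2}n)\big)\Big).$$
Choose $\varepsilon'$ small, and then choose $x_0$ large using (A.4). This proves (A.7).

Let $\tau_n=n\sup\{t\le1/2:\hat G_n(t)\ne G_n(t)\}$. By Lemma A.1(b), $\mathbb P(\tau_n>x)\le Ce^{-cx}$.

We now bound $Z_n$ from below. Its integral over $(0,x_0/n)$ is non-negative, and the corresponding centering is at most $e_n^-(2x_0)\le C(x_0)b_n$. On $[x/n,2x/n)$ we have $K(G_n)\ge K(\hat G_n)-K(3x/n)$, and $G_n=\hat G_n$ there if $x>\tau_n$. Summing over $x=2^ix_0$ and using (A.7), we obtain
$$\frac{Z_n}{b_n}\ge-C(x_0)+\frac{Y_n([x_0/n,x_n/n))}{\beta_n}-4\varepsilon\sqrt{\tau_n}.$$
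By Lemma A.5(b),
$$\mathbb P\big(Z<-C(x_0)-y\big)\le C\exp(-cy^2/\varepsilon^2),\qquad y>0,$$
where $c$ does not depend on $\varepsilon$. A normal variable with this lower tail has variance at most $\varepsilon^2/(2c)$. Since $\varepsilon$ is arbitrary, $Z$ is constant.

Every subsequence thus has a further one along which $e_n^-(M)=o(b_n)$. With reflection, $e_n(M)=o(b_n)$ for every $M$. Now (A.3) gives $\beta_n\le C\sigma_n$, and (E) follows.

Finally, if $\sigma<\infty$, then $\sqrt n(T_n-\ell_n)\stackrel d\to-\Psi$ by Lemmas A.3 and A.7. This limit is non-degenerate, so it is normal by convergence of types. Hence $\eta=0$, which gives (J). ∎

### A.4 Proof of Theorem 4.1

We may assume that $w$ is non-decreasing, so that $K$ is convex. By (2.1) and Fubini's theorem,
$$T_n-L=-\int\big(K(G_n(t))-K(t)\big)\mu(dt). \tag{A.8}$$
Monotonicity of $w$ gives $t|w(t)|\le|K(2t)|$ near $0$.

**Lemma A.8.** *Let $\beta_n=\sqrt n\,b_n>0$ satisfy $\beta_{2n}/\beta_n\to1$, and $\beta_m\asymp\beta_n$ for $n\le m\le2n$. If $e_n(M)+\omega_n=o(b_n)$ for every $M$, then (4.2) holds and $\sup|\varphi_n|=o(nb_n)$.*

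*Proof.* The assumptions give $c(m/n)^{-3/4}\le b_m/b_n\le C(m/n)^{-1/4}$ for $m\ge n$. Splitting into dyadic pieces, we get
$$\sup|\varphi_n|\le\int_{A_n}|w|\,d\mu\le C+\sum_kn_ke_{n_k}(4)=o(nb_n),$$
where the sum is over those $n_k$ that exceed a large constant. Similarly,
$$\int_{(0,1/n)}|K|\,d\mu\le\sum_{k\ge0}e_{2^kn}(2)=o(b_n),$$
and the reflected bound holds at $1$.

On $\mathcal E_{n,M}$ we have $|\hat G_n-G_n|\le M/n$. As in Lemma A.3, equation (A.8) therefore becomes, on this event,
$$T_n-L=-\int_{A_n}w(t)\big(G_n(t)-t\big)\,d\mu-R_n+o(b_n),$$
where
$$R_n=\int_{A_n}\Big(K(\hat G_n(t))-K(t)-w(t)\big(\hat G_n(t)-t\big)\Big)d\mu.$$
The first term is the average in (4.2). By convexity, the integrand of $R_n$ lies between $0$ and the second difference of $K$ at $t$ with step $h_{n_\kappa}(t)$. Lemma A.1(c) gives $\mathbb ER_n\le C\sum_k4^{-k}\omega_{n_k}=o(b_n)$. ∎

*Sufficiency.* For $n\le m\le2n$, condition (E) gives
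$$|\sigma_m-\sigma_n|\le\Big(\int(\varphi_m-\varphi_n)^2\Big)^{1/2}\le C\sqrt n\,e_n(2)=o(\sigma_n).$$
Apply Lemma A.8 with $b_n=\sigma_n/\sqrt n$, and then Lindeberg's theorem.

*Necessity.* Pool two independent samples of sizes $n$ and $m$. By convexity in (A.8),
$$(n+m)(T_{n+m}-L)\ge n(T_n-L)+m(T_m'-L).$$
Put $\gamma_n=nb_n$. As $n\wedge m\to\infty$, the two sides are asymptotically centered normal, with scales $\gamma_{n+m}$ and $(\gamma_n^2+\gamma_m^2)^{1/2}$. Comparing their cdf's at $\pm\gamma_{n+m}$ shows that
$$\gamma_{n+m}^2\sim\gamma_n^2+\gamma_m^2.$$
Hence $\beta_{2n}/\beta_n\to1$. For $n\le m\le2n$ we also get $\gamma_m\le(1+o(1))\gamma_{4n}$ and $\gamma_n\le(1+o(1))\gamma_{2m}$, so $\beta_m\asymp\beta_n$.

Two ordered sequences of random variables with the same limit law differ by $o_{\mathbb P}(1)$. Taking $m=n$ therefore gives
$$\int H(G_n,G_n')\,d\mu=o_{\mathbb P}(b_n),\qquad H(a,b)=\frac{K(a)+K(b)}2-K\Big(\frac{a+b}2\Big)\ge0. \tag{A.9}$$
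The function $H$ does not decrease when the interval between $a$ and $b$ is enlarged. So the integral in (A.9) is at least
$$\int_{A_n}\mathbf 1\{G_n\ge t+h_n,\ G_n'\le t-h_n\}\,H(t+h_n,t-h_n)\,d\mu.$$
This variable is at most $\omega_n$, and its mean is at least $c\omega_n$ by Lemma A.1(a). Thus $\omega_n=o(b_n)$.

Next, let $J_n=[1/(Mn),M/n)$ and fix $k$. With probability bounded below, $G_n=2k/n$ and $G_n'=0$ throughout $J_n$. So (A.9) gives $(K(2k/n)-2K(k/n))\mu(J_n)=o(b_n)$. By iteration, for $k=2^iM$,
$$|K(k/n)|\,\mu(J_n)=(k/M)\,e_n^-(M)+o(b_n).$$
If $e_n^-(M)\ge\varepsilon b_n$ along a subsequence, then Lemma A.4 and asymptotic normality imply
$$\frac{e^{-2M}}{(2M)^kk!}\le4\Big(1-\Phi\big(\tfrac{k\varepsilon}{4M}\big)\Big).$$
This fails for large $k$. With reflection, $e_n(M)=o(b_n)$.

Lemma A.8 now applies. After division by $b_n$, the centered iid summands in (4.2) are uniformly small, and their sum tends in law to $\mathcal N(0,1)$. By Lindeberg's theorem along subsequences, the variance $\sigma_n^2/\beta_n^2$ of this sum tends to $1$. This yields (E) and (4.1). ∎

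### A.5 Proof of Theorem 5.1

Put $\alpha_{n,j}=2^{-|j|/2}(\nu_n^++\nu_n^-)(I_j)$. Let $\chi_J:(0,1)\to[0,1]$ be continuous, equal to $1$ on the blocks with $|j|\le J$, and equal to $0$ on those with $|j|>J+1$.

Convergence of $\psi_n^\pm$ to a common limit $\psi$ in $L^2$ is equivalent to the two conditions
$$\nu_n^\pm\to\nu\ \text{vaguely on }(0,1), \tag{A.10}$$
$$\lim_{J\to\infty}\limsup_n\sum_{|j|>J}\alpha_{n,j}^2=0, \tag{A.11}$$
where $\nu=d\psi$. Indeed, $L^2$ convergence gives (A.10) by integration by parts. It gives (A.11) because monotonicity implies
$$\alpha_{n,j}^2\le C\int_{I_{j-1}\cup I_{j+1}}\big((\psi_n^+)^2+(\psi_n^-)^2\big)du.$$
Conversely, (A.10) gives $\|\chi_J(\nu_n^\pm-\nu)\|\to0$, and (A.1) and (A.11) control the rest.

Next, (A.10) implies that, for continuous $\chi\ge0$ with compact support,
$$\sqrt n\int\chi(t)\big(K(G_n(t))-K(t)\big)d\mu=\int\chi B_n\,d\nu+o_{\mathbb P}(1). \tag{A.12}$$
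To see this, let $z\ne0$ be a constant, and enclose $|z|h_n$ between $h_{m+1}$ and $h_m$ with $m=\lfloor n/z^2\rfloor$. Monotonicity of $K$ gives
$$\sqrt n\int\chi(t)\big(K(t+zh_n(t))-K(t)\big)d\mu\to\int\chi\,z\,r\,d\nu.$$
By a partition of unity and monotonicity, this extends to functions $z_n(t)$ that converge uniformly on the support of $\chi$ to a continuous function $z(t)$. Donsker's theorem then gives (A.12).

*Statement 2 implies statement 1.* By Lemma A.3, $\sqrt n(T_n-\ell_n)=-Y_n(A_n)+o_{\mathbb P}(1)$. Split the integrand with $\chi_J$ and $1-\chi_J$. The first part is covered by (A.12), up to a constant.

By Minkowski's inequality and Lemma A.1(c), the contribution of $I_j$ to the second part has standard deviation at most $C\sum_k2^{-k/2}\alpha_{n_k,j}$. By Lemma A.2(a), the variance of the whole second part is at most $C\sup_m\sum_{|j|>J}\alpha_{m,j}^2$. This tends to $0$ as $J\to\infty$, by (A.11) and because each $A_m$ meets only finitely many blocks. Also $\|(1-\chi_J)\nu\|\to0$.

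It follows that $\sqrt n\,T_n-n^{-1/2}\sum\psi(U_i)$ differs from its median by $o_{\mathbb P}(1)$. This is (5.1).

*Statement 1 implies statement 2.* The redrawing in Lemma A.4 changes the linear term of (5.1), in mean absolute value, by at most $2\sqrt n\int_0^{2M/n}|\psi|\to0$. Hence $\sqrt n\,e_n(M)\to0$.

To prove (A.10), we use local alternatives in the manner of Le Cam. Let $g\ge0$ be smooth with compact support, and put $\pi_n(t)=t+g(t)/\sqrt n$. The variables $\pi_n^{-1}(U_i)$ have density $1+g'/\sqrt n$ and empirical cdf $G_n\circ\pi_n$. Their joint density is bounded in $L^2$, so (5.1) holds for them as well.

The difference of the two linear terms has mean $\int\psi g'$ and variance at most $\int(\psi\circ\pi_n^{-1}-\psi)^2\to0$. Therefore
$$\sqrt n\int\big(K(G_n\circ\pi_n)-K(G_n)\big)d\mu\stackrel{\mathbb P}\to-\int\psi g'. \tag{A.13}$$
The integrand is non-negative. So $\nu=d\psi$ is a non-negative Radon measure, and the limit equals $\int g\,d\nu$.

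Let $f$ be smooth with compact support, and let $\varepsilon>0$. The event $\sup|B_n-f|<\varepsilon/2$ has probability bounded below for large $n$. On this event, for large $n$,
$$|B_n(t)-f(t)|<\varepsilon,\qquad \big|\sqrt n\big(G_n(\pi_n(t))-t\big)-f(t)-g(t)\big|<\varepsilon.$$
We combine these bounds with (A.13) and monotonicity of $K$ in two ways.

- Let $S\subset(0,1)$ be compact, with $g\ge r+2\varepsilon$ and $f=-\varepsilon$ on $S$. Then $\limsup\int_Sr\,d\nu_n^+\le\int g\,d\nu$.
- Let $O$ be an open set containing the support of $g$, with $g\le r-2\varepsilon$ and $f=\varepsilon$ on that support. Then $\liminf\int_Or\,d\nu_n^+\ge\int g\,d\nu$.

Optimizing over $g$ and $\varepsilon$ shows that $r\nu_n^+\to r\nu$ vaguely. Replacing $f$ by $f-r$ on the same sets gives the result for $\nu_n^-$. This proves (A.10).

It remains to prove (A.11). Put
$$V_n=\sqrt n\int(1-\chi_J)\Big(K(1)\mathbf 1\{t\ge\tfrac12\}-K(G_n)\Big)d\mu.$$
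By (5.1) and (A.12), there are constants $d_n$ with $V_n-d_n\stackrel d\to\mathcal N(0,\varepsilon_J^2)$. Here $\varepsilon_J=\|(1-\chi_J)\nu\|\to0$ as $J\to\infty$.

Let $A$ be the part of $A_n$ in the blocks with $|j|>J+1$. Let $\tilde G_n(t)$ be the point of $[t-h_n(t),t+h_n(t)]$ nearest to $G_n(t)$, and put
$$\tilde V_n=-\sqrt n\int_AK(\tilde G_n)\,d\mu,\qquad q_n^2=\sum_{|j|>J+1}\alpha_{n,j}^2.$$
Both $\tilde V_n$ and $V_n-\tilde V_n$ are non-decreasing in each $U_i$. Increasing events of independent variables are positively correlated, and so are decreasing ones (Harris, 1960). With $m_n$ a median of $V_n-\tilde V_n$, we get
$$\mathbb P\big(|\tilde V_n+m_n-d_n|\ge y\big)\le2\,\mathbb P\big(|V_n-d_n|\ge y\big),\qquad y>0. \tag{A.14}$$

By Lemma A.1(a), the function $\tilde w$ that Lemma A.2(b) associates with $K(\tilde G_n)$ is at least $c(w_n^++w_n^-)$. Hence $\operatorname{Var}\tilde V_n\ge cq_n^2$ by (A.1).

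The centered contribution $\xi_j$ of $I_j$ to $\tilde V_n$ satisfies $|\xi_j|\le C\alpha_{n,j}$. For $j_1\le j_2\le j_3\le j_4$, apply Lemma A.2(a) across the larger of the two outer gaps. This gives
$$|\mathbb E\,\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}|\le C\,2^{-(j_2-j_1)/4}\,2^{-(j_4-j_3)/4}\prod_{i=1}^4\alpha_{n,j_i}.$$
So the fourth central moment of $\tilde V_n$ is at most $Cq_n^4$. By the Paley–Zygmund inequality, two independent copies of $\tilde V_n$ differ by at least $cq_n$ with probability at least $c$. These constants do not depend on $J$. Comparison with (A.14) gives $\limsup_nq_n\le C\varepsilon_J$, which proves (A.11). ∎
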